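# MANGASARIAN'S UNCONSTRAINED LEAST-NORM PROBLEM IS ALWAYS SOLVABLE ONLY OVER POLYHEDRAL CONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian obtained the least-norm primal-dual solution of a linear program from any minimizer of a convex, differentiable, parameter-free function $f(r,\alpha)$. The same function is defined for conic programs over a proper cone $K$ in $R^n$. We show that it has a minimizer for every strictly feasible primal-dual pair if and only if $K$ is polyhedral.

The failure cannot be slight. If $K$ is not polyhedral, there is a strictly feasible pair over $K$ or over its dual cone for which $\min_r f(r,\alpha)-\inf f$ is not $o(1/\alpha)$, and the objective error of the constant-step gradient algorithm after $i$ steps is not $o(i^{-1/3})$. Both orders are best possible.

For almost all strictly feasible data, a minimizer exists exactly when the two faces exposed by the solution have complementary dimensions. For strictly feasible semidefinite programs of order $N\ge2$, with at least one equation and fewer equations than unknowns, there is almost never a minimizer. The gradient error then has exact order $i^{-1/3}$ almost always, and $i^{-1/(2^N-1)}$ in the worst case.

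AMS Subject Classifications: 90C25, 90C22, 90C31, 52A20

Key Words: Conic programming, Least-norm solution, Unconstrained minimization, Exact regularization

## SIGNIFICANCE AND EXPLANATION

The smallest solution of a linear program can be read off from the lowest point of a smooth convex function, with no constraints and no parameter to tune. The recipe also makes sense for semidefinite and other conic programs. This report shows that the lowest point is guaranteed to exist only when the underlying cone has finitely many sides. For any other cone the function may keep descending along an infinite valley. We determine how slow that descent must sometimes be and what it costs the gradient method.

## 1. Introduction

Mangasarian [11] reduced the least-norm solution of a pair of dual linear programs to one unconstrained convex minimization. His device was to constrain the duality gap to be zero and to treat the multiplier $\alpha$ of that constraint as a variable. Linear programming enters only through the projection onto an orthant and the existence of $\alpha$. Since one can project onto any closed convex cone, it is natural to ask how far the reduction extends. We determine this, for all data and for almost all data.

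Let $K\subset R^n$ be a proper cone, that is, closed, convex, pointed and with nonempty interior. Let $K^*=\{v\mid v^Tx\ge0\text{ for all }x\in K\}$. A *program over $K$* is a pair

$$\text{maximize } c^Tx\quad\text{subject to}\quad Ax=b,\ x\in K, \tag{1}$$

$$\text{minimize } b^Tu\quad\text{subject to}\quad v=A^Tu-c\in K^*, \tag{2}$$

where $A$ is an $m\times n$ matrix of rank $m$ and $1\le m<n$. We call it *regular* if it is strictly feasible: (1) has a feasible $x\in\operatorname{int}K$ and (2) has a feasible $v\in\operatorname{int}K^*$. By conic duality [2], a regular program has primal and dual solutions and no duality gap. Under small changes of $(b,c)$ it remains regular and its solutions remain bounded.

Following [11], put $k=n+m$ and

$$M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\quad q=\begin{pmatrix}-c\\ b\end{pmatrix},\quad z=\begin{pmatrix}x\\u\end{pmatrix},\quad w=\begin{pmatrix}v\\0\end{pmatrix},\quad Z=K\times R^m .$$

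The feasible points form the set

$$\mathcal F=\{(z,w)\in Z\times Z^*\mid w=Mz+q\},$$

on which $q^Tz=z^Tw\ge0$ is the duality gap. Let $(\bar z,\bar w)$, with components $\bar x,\bar u,\bar v$, be the point of least norm in $\mathcal F$ with $q^Tz=0$. All norms are Euclidean, and $\Pi$ denotes projection. The unconstrained problem is

$$\underset{(r,\alpha)\in R^{k+1}}{\text{minimize}}\quad f(r,\alpha):=q^Tr+\tfrac12\|\Pi_Z(M^Tr-\alpha q)\|^2+\tfrac12\|\Pi_{Z^*}(-r)\|^2, \tag{3}$$

and a candidate solution is recovered from

$$z=\Pi_Z(M^Tr-\alpha q),\qquad w=\Pi_{Z^*}(-r). \tag{4}$$

With the nonnegative orthant in place of $Z$, this is the problem of [11]. We measure how far (3) is from being solvable by

$$E(\alpha):=\min_r f(r,\alpha)-\inf f .$$

For a solvable linear program, $E$ vanishes for all large $\alpha$ [11, Corollary 2].

Our principal result (Theorem 1) is that (3) is solvable for all regular programs over $K$ only if $K$ is polyhedral. For every other cone, some regular program over $K$ or $K^*$ has $\limsup\alpha E(\alpha)>0$. Thus no cone has a worst-case rate, taken over $K$ and $K^*$, strictly between finite termination and $1/\alpha$. Theorem 2 gives the worst-case rate for semidefinite cones and shows that $1/\alpha$ is sharp. Theorem 3 decides solvability for almost all regular programs over any proper cone. Section 4 derives the consequences for the gradient algorithm proposed in [11].

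Solvability of (3) is a question of exact regularization, a subject begun by Mangasarian and Meyer [12]. For linear programs, a related reformulation is given in [8], and the regularization threshold is studied in [5,7]. The closest earlier work is that of Friedlander and Tseng [6]. They showed that regularization of a given convex program is exact if and only if a selection problem has a Lagrange multiplier. They also observed that this can fail, and derived upper bounds on the regularization error from error bounds. Error bounds for particular cones are known [10,15]. What is added here is a lower bound valid for every nonpolyhedral cone, and a characterization of the cones and the generic data for which the multiplier exists.

## 2. The unconstrained minimization problem over a nonpolyhedral cone

The first lemma carries over the parts of [11] that do not need polyhedrality.

**Lemma 1.** Let the program be regular.

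(i) For each real $\alpha$ the function $f(\cdot,\alpha)$ has a minimizer $r(\alpha)$, and $\|r(\alpha)\|=O(\alpha)$ as $\alpha\to\infty$.

(ii) We have $\inf f=-\frac12\|\bar z,\bar w\|^2$ and

$$E(\alpha)=\max_{(z,w)\in\mathcal F}\left\{\tfrac12\|\bar z,\bar w\|^2-\tfrac12\|z,w\|^2-\alpha q^Tz\right\}. \tag{5}$$

The function $E$ is nonincreasing, and the unique maximizer $(z_\alpha,w_\alpha)$ tends to $(\bar z,\bar w)$ as $\alpha\to\infty$.

(iii) Problem (3) is solvable if and only if $E(\alpha)=0$ for some $\alpha$. The point (4) solves the program if and only if $(r,\alpha)$ solves (3), and it then equals $(\bar z,\bar w)$.

*Proof.* We have

$$f(r,\alpha)=\max_{(z,w)\in Z\times Z^*}\left\{r^T(Mz+q-w)-\alpha q^Tz-\tfrac12\|z,w\|^2\right\}, \tag{6}$$

with unique maximizer (4). Hence $\nabla f=(Mz+q-w,\,-q^Tz)$ at that maximizer.

By regularity, $Mz+q-w$ covers a ball about the origin as $(z,w)$ ranges over some bounded subset of $Z\times Z^*$. Therefore

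$$f(r,\alpha)\ge\rho\|r\|-C(1+|\alpha|)$$

for constants $\rho,C>0$, and $r(\alpha)$ exists. At $r(\alpha)$ the maximizer in (6) lies in $\mathcal F$, so

$$f(r(\alpha),\alpha)=-\min_{\mathcal F}\left\{\alpha q^Tz+\tfrac12\|z,w\|^2\right\}.$$

This is nonpositive for $\alpha\ge0$, which gives (i).

The right side of (5) is nonincreasing because $q^Tz\ge0$ on $\mathcal F$. It is nonnegative because $(\bar z,\bar w)\in\mathcal F$. For $\alpha>0$ it follows that $\|z_\alpha,w_\alpha\|\le\|\bar z,\bar w\|$ and $q^Tz_\alpha=O(1/\alpha)$. So $(z_\alpha,w_\alpha)\to(\bar z,\bar w)$, and the right side of (5) tends to zero. This proves (ii).

The first statement of (iii) follows from (i). The second follows from the formula for $\nabla f$, since $f=-\frac12\|z,w\|^2$ wherever $\nabla f=0$. □

Call $Q=S\cap K^*$ a *slice* of $K^*$ if $S$ is an affine subspace of positive dimension that meets $\operatorname{int}K^*$ and $Q$ is compact. The next lemma turns a slice into a program.

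**Lemma 2.** Let $Q=S\cap K^*$ be a slice. Let $\ell$ be an affine function that is nonnegative on $Q$ and vanishes at $\bar v\in Q$. Let $a$ be a vector parallel to $S$ such that

$$a^T(v-\bar v)\le0\quad\text{whenever } v\in Q \text{ and } \ell(v)=0. \tag{7}$$

Then some regular program over $K$ satisfies

$$E(\alpha)\ge2a^T(v-\bar v)-\|v-\bar v\|^2-\alpha\ell(v)\quad\text{for all } v\in Q \text{ and all }\alpha. \tag{8}$$

*Proof.* Let the rows of $A$ be an orthonormal basis of the subspace parallel to $S$. Let $v_0$ be the least-norm point of $S$, and put $-c=2(\bar v+a)-v_0\in S$. Then $v=A^Tu-c$ ranges over $S$, and $\|u\|=\|v+c\|$. Choose $b$ so that $b^Tu-\ell(v)$ is constant.

Problem (2) is strictly feasible. Since $Q$ is compact, the range of $A^T$ meets $K^*$ only at $0$. By separation, $\ker A$ meets $\operatorname{int}K$. So (1) is strictly feasible too.

On $S$ the parallelogram law gives

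$$\tfrac12\|u\|^2+\tfrac12\|v\|^2=\|v-\bar v-a\|^2+\text{constant}.$$

By (7), $\bar v$ is the point of $Q\cap\{\ell=0\}$ nearest to $\bar v+a$, so it is the dual part of the least-norm solution. Substituting $\bar x$ and an arbitrary feasible $(u,v)$ into (5) gives (8). □

The hypothesis of the following lemma concerns only the projection of a slice onto a plane. The points $v_j$ may therefore be far apart in directions that the projection does not see. The proof deals with this by moving the points and, if necessary, cutting the slice.

**Lemma 3.** Let $Q=S\cap K^*$ be a slice, and let $\ell,g$ be affine functions such that $\ell\ge0$ on $Q$ and $g\le0$ on $Q_0:=Q\cap\{\ell=0\}$. Suppose there are points $v_j\in Q$ with

$$0<g(v_j)\to0,\qquad \ell(v_j)=O(g(v_j)^2). \tag{9}$$

Then some regular program over $K$ has $\limsup_{\alpha\to\infty}\alpha E(\alpha)>0$.

*Proof.* Passing to a subsequence, let $v_j$ converge. The limit lies in $Q_{00}:=Q_0\cap\{g=0\}$. Fix $\bar v$ in the relative interior of $Q_{00}$, and let $W$ be the subspace parallel to $Q_{00}$. Write

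$$v_j-\bar v=e_j+d_j,\qquad e_j\in W,\quad d_j\perp W .$$

Then $d_j\to0$, and $d_j\neq0$ because $g(v_j)>0$.

Since the $e_j$ are bounded, there is an $\epsilon\in(0,1)$ such that $\bar v-\frac{\epsilon}{1-\epsilon}e_j\in Q_{00}$ for all $j$. Hence

$$\bar v+\epsilon d_j=\epsilon v_j+(1-\epsilon)\left(\bar v-\tfrac{\epsilon}{1-\epsilon}e_j\right)\in Q .$$

At this point $g$ and $\ell$ take $\epsilon$ times their values at $v_j$, so (9) persists. We may thus assume that $v_j=\bar v+d_j$. Passing to a further subsequence, assume that $d_j/\|d_j\|\to t$, where $t\perp W$.

Put $\rho_j=\|d_j\|$, and let $g'$ be the gradient of $g$ along $S$. Then $g(v_j)=g'^Td_j=O(\rho_j)$, so $\ell(v_j)=O(\rho_j^2)$. Also $g'^Tt\ge0$. There are three cases.

(a) Suppose $g'^Tt>0$. Take $a=g'$. Then (7) holds because $g\le0$ on $Q_0$.

(b) Suppose $g'^Tt=0$ and $Q_0=Q_{00}$. Take $a=t$. Then (7) holds because $t\perp W$.

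(c) Suppose $g'^Tt=0$ and $g(v^-)<0$ for some $v^-\in Q_0$. Since $g$ takes both signs on $Q$, the set $Q'=Q\cap\{g=0\}$ is again a slice. Let $v_j'$ be the point of the segment $[v_j,v^-]$ where $g$ vanishes. Here $g(v_j)=o(\rho_j)$, so

$$v_j'=v_j+o(\rho_j),\qquad \ell(v_j')\le\ell(v_j).$$

Replace $Q$ by $Q'$ and $v_j$ by $v_j'$, and take $a=t$, which is parallel to $Q'$. The zero set of $\ell$ in $Q'$ is $Q_{00}$, so (7) holds.

In each case $a^Tt>0$ and $v_j-\bar v=\rho_jt+o(\rho_j)$. By Lemma 2 there are a regular program and constants $C_1,C_2>0$ such that

$$E(\alpha)\ge2C_1\rho_j-C_2\alpha\rho_j^2$$

for all large $j$ and all $\alpha\ge0$. At $\alpha_j=C_1/(C_2\rho_j)\to\infty$ this gives $\alpha_jE(\alpha_j)\ge C_1^2/C_2$. □

We also need a theorem of Klee [9]: a compact convex body of dimension at least two is a polytope if all its two-dimensional sections through one given interior point are polygons.

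**Theorem 1.** Let $K$ be a proper cone. If $K$ is polyhedral, then (3) is solvable for every regular program over $K$. If $K$ is not polyhedral, then:

(i) there is a regular program over $K$ for which (3) has no solution;

(ii) there is a regular program over $K$ or over $K^*$ for which

$$\limsup_{\alpha\to\infty}\ \alpha E(\alpha)>0 .$$

*Proof.* If $K$ is polyhedral, the least-norm problem is a convex quadratic program with linear constraints. It has Lagrange multipliers, and these solve (3), as in [11].

Let $K$ be nonpolyhedral, so that $n\ge3$. Apply Klee's theorem to a compact base of $K$. This gives a two-dimensional slice $P=S\cap K$ that is not a polygon. Fix $e\in S\cap\operatorname{int}K$.

The extreme points of $P$ accumulate, from at least one side, at a boundary point $y_0$. Let $\tau$ be the direction of the one-sided tangent on that side. Introduce affine coordinates $(g,\ell)$ on $S$ by

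$$y=y_0+g\tau+\ell(e-y_0).$$

The tangent line supports $P$, so $\ell\ge0$ on $P$. The boundary does not begin with a segment on the chosen side, so $g\le0$ on $P\cap\{\ell=0\}$. For small $\sigma>0$ the boundary of $P$ contains a point

$$y(\sigma)=y_0+\sigma\tau+\eta(\sigma)(e-y_0),\qquad 0<\eta(\sigma)=o(\sigma).$$

(i) Apply Lemma 2 to $P$, with $K$ and $K^*$ interchanged, with $\bar v=y_0$, and with $a$ the gradient of $g$. We obtain a regular program over $K^*$ such that

$$E(\alpha)\ge2\sigma-O(\sigma^2)-\alpha\eta(\sigma).$$

For each $\alpha$ the right side is positive when $\sigma$ is small. By Lemma 1, (3) has no solution. The cone $K^*$ is also nonpolyhedral, and starting from it gives (i).

(ii) If $\eta(\sigma_j)\le\sigma_j^2$ along a sequence $\sigma_j\downarrow0$, then $P$ and the points $y(\sigma_j)$ satisfy (9). Lemma 3, with the cones interchanged, gives the required program over $K^*$.

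Otherwise choose $\sigma_j\downarrow0$ with $\sigma_j^2\le\eta(\sigma_j)\le\frac12$. On the slice $Q=\{v\in K^*\mid e^Tv=1\}$ define

$$\tilde\ell(v)=y_0^Tv\ge0,\qquad \tilde g(v)=-\tau^Tv .$$

For $v\in Q$ we have

$$0\le v^Ty(\sigma)=(1-\eta(\sigma))\,\tilde\ell(v)-\sigma\tilde g(v)+\eta(\sigma). \tag{10}$$

If $\tilde\ell(v)=0$, divide by $\sigma$ and let $\sigma\to0$ to obtain $\tilde g(v)\le0$.

Because $S$ meets $\operatorname{int}K$, the point $y(\sigma_j)$ lies on the boundary of $K$. So some $v_j\in Q$ gives equality in (10) at $\sigma=\sigma_j$. For this point,

$$\tilde g(v_j)\ge\frac{\eta(\sigma_j)}{\sigma_j}\ge\sigma_j,\qquad \tilde\ell(v_j)\le2\sigma_j\tilde g(v_j)\le2\tilde g(v_j)^2 .$$

Since $Q$ is bounded, $\tilde\ell(v_j)\le2\sigma_j\tilde g(v_j)\to0$. Every limit point of $v_j$ therefore has $\tilde g\le0$, and so $\tilde g(v_j)\to0$. Thus (9) holds, and Lemma 3 gives the required program over $K$. □

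The proof of (ii) uses the fact that a boundary sharper than a parabola in one cone is flatter than a parabola in the dual cone. Passing from $K$ to $K^*$ only changes which of the two dual problems is written in equality form. For self-dual cones the alternative disappears.

Theorem 1 also limits the stability estimate of [11, Corollary 3]. Define

$$\Delta(\delta):=\|\bar z,\bar w\|^2-\min\{\|z,w\|^2\mid(z,w)\in\mathcal F,\ q^Tz\le\delta\}.$$

For linear programs that estimate says $\Delta(\delta)=O(\delta)$.

**Corollary 1.** For the program of Theorem 1(ii),

$$\limsup_{\delta\downarrow0}\frac{\Delta(\delta)}{\sqrt\delta}>0,\qquad \limsup_{\alpha\to\infty}\ \alpha\,\|z_\alpha-\bar z,\,w_\alpha-\bar w\|>0 .$$

*Proof.* Put $\delta_\alpha=q^Tz_\alpha$, which tends to zero. By (5), $E(\alpha)\le\frac12\Delta(\delta_\alpha)-\alpha\delta_\alpha$. If $\Delta(\delta)\le\epsilon\sqrt\delta$ for small $\delta$, then $E(\alpha)\le\epsilon^2/(16\alpha)$ for large $\alpha$. This is impossible for small $\epsilon$. The second claim follows from

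$$E(\alpha)\le\|\bar z,\bar w\|\,\|z_\alpha-\bar z,\,w_\alpha-\bar w\|\qquad(\alpha\ge0). \qquad\square$$

To see that these orders are sharp, consider the cone $S^N_+$ of positive semidefinite $N\times N$ matrices with the trace inner product. We use Sturm's error bound [15]: if an affine subspace $\mathcal A$ meets $S^N_+$, then on each bounded subset of $S^N_+$,

$$\operatorname{dist}(X,\mathcal A\cap S_+^N)\le C\operatorname{dist}(X,\mathcal A)^{\beta},\qquad\beta=2^{1-N}.$$

The upper bound below follows from it by the method of [6]. The example is Sturm's chain of equations, tilted so that the norm decreases along it. We write $\asymp$ for equality up to positive constant factors for large values of the argument.

**Theorem 2.** Let $K=S^N_+$ with $N\ge2$, and let $\nu=1/(2^{N-1}-1)$. Every regular program over $K$ has $E(\alpha)=O(\alpha^{-\nu})$, and some regular program has $E(\alpha)\asymp\alpha^{-\nu}$. In particular, the order $1/\alpha$ in Theorem 1 is best possible, as the case $N=2$ shows.

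*Proof.* On $\mathcal F$ we have $q^Tz=\bar v^Tx+\bar x^Tv$, and both terms are nonnegative. Apply Sturm's bound to the two affine subspaces

$$\{x\mid Ax=b,\ \bar v^Tx=0\},\qquad\{v\in\operatorname{range}A^T-c\mid\bar x^Tv=0\}.$$

Since $u$ is an affine function of $v$, the bounded points $(z_\alpha,w_\alpha)$ lie within $O(\delta_\alpha^\beta)$ of the solution set, where $\delta_\alpha=q^Tz_\alpha$. Every solution has norm at least $\|\bar z,\bar w\|$. So (5) gives

$$E(\alpha)\le C\delta_\alpha^\beta-\alpha\delta_\alpha=O(\alpha^{-\beta/(1-\beta)})=O(\alpha^{-\nu}).$$

For the lower bound, maximize $-X_{NN}$ over $X\in S^N_+$ subject to

$$X_{11}+X_{12}=1,\qquad X_{jj}=X_{1,j+1}\quad(2\le j\le N-1).$$

A positive definite feasible point has $X_{11}=1$ and $X_{22}=\dots=X_{NN}=X_{13}=\dots=X_{1N}=\epsilon$ for small $\epsilon>0$, with all other entries on or above the diagonal equal to zero.

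If $X_{NN}=0$, the chain of equations forces all entries other than $X_{11}$ to vanish. Hence the unique solution is $\bar X=\operatorname{diag}(1,0,\dots,0)$. For the same reason, the homogeneous equations have no nonzero semidefinite solution with $X_{NN}\le0$. By separation the dual is strictly feasible.

For $t>0$ the matrix

$$X=\frac{\xi\xi^T}{1+t},\qquad \xi=(1,t,t^2,t^4,\dots,t^{2^{N-2}})^T,$$

is feasible, with $\|X\|=1-t+O(t^2)$ and $X_{NN}\le t^{2^{N-1}}$. By (5),

$$E(\alpha)\ge t-O(t^2)-\alpha t^{2^{N-1}}.$$

Take $t=(2\alpha)^{-\nu}$, which makes the last term equal to $t/2$. □

## 3. The unconstrained minimization problem for almost all data

The programs of Theorem 1 are specially constructed, so we now ask what happens typically. Fix $K$ and $m$. "Almost every" refers to Lebesgue measure on the data $(A,b,c)$. Generic uniqueness and nondegeneracy for conic programs are well known [1,13]. Our use of a parametrization followed by a Sard-type argument is in the spirit of [3].

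By Moreau's decomposition, the pairs $(x,v)\in K\times K^*$ with $x^Tv=0$ correspond one to one with the vectors $p=x-v$, through $x=\Pi_K(p)$. The solutions of the program therefore correspond to the solutions of

$$\Psi_A(p,u):=\big(A\Pi_K(p),\ A^Tu+p-\Pi_K(p)\big)=(b,c).$$

With $p$ we associate the exposed faces

$$F(p)=K\cap v^\perp,\qquad G(p)=K^*\cap x^\perp .$$

The map $\Pi_K$ is the nonexpansive gradient of a convex function. It is thus differentiable almost everywhere, and its derivative $D=D(p)$ is symmetric with eigenvalues in $[0,1]$.

For $x'\in F$, $v'\in G$ and $t\ge0$ we have $\Pi_K(p+tx')=x+tx'$ and $\Pi_K(p-tv')=x$. Consequently, wherever $D$ exists,

$$\operatorname{span}F\subset\ker(I-D),\qquad\operatorname{span}G\subset\ker D. \tag{11}$$

In particular $F\perp G$ and $\dim F+\dim G\le n$ at such points. The derivative of $\Psi_A$ there is

$$\Psi_A'(\pi,\mu)=\big(AD\pi,\ A^T\mu+(I-D)\pi\big).$$

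**Lemma 4.** For almost every $(A,b,c)$, every solution $(x,u,v)$ has the following properties, with $p=x-v$.

(a) $x\ne0$ and $v\neq0$, the derivative $D(p)$ exists, and $\Psi'_A$ is nonsingular.

(b) If $\dim F+\dim G=n$, then $x$ and $v$ lie in the relative interiors of $F$ and $G$.

(c) If $U$ is $\operatorname{span}G$ or $\ker D$, and $x\in\operatorname{range}A^T+U$, then $\dim U\ge n-m$.

(d) If $U$ is $\operatorname{span}F$ or $\ker(I-D)$, and $u+Av\in AU$, then $\dim U\ge m$.

*Proof.* The map $(A,p,u)\mapsto(A,\Psi_A(p,u))$ is locally Lipschitz between spaces of equal dimension. It sends null sets to null sets. By the area formula [4], it also sends the set where its Jacobian vanishes to a null set. Moreover, $x=0$ forces $b=0$, and $v=0$ forces $c\in\operatorname{range}A^T$. This proves (a).

It remains to show that, among the triples $(A,p,u)$ for which $x\ne0$ and $D$ exists, each of (b), (c), (d) fails only on a null set. The sets involved are Borel, so Fubini's theorem applies.

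(b) Consider the pairs of mutually orthogonal faces $F$ of $K$ and $G$ of $K^*$ with $\dim F+\dim G=n$. The interior of $F-G$ is $\operatorname{ri}F-\operatorname{ri}G$. By uniqueness of Moreau's decomposition, these interiors are disjoint for distinct pairs. So there are only countably many pairs, and the boundaries of the convex sets $F-G$ form a null set.

(c) Fix $p$. Since $Dx=x\ne0$, (11) gives $x\notin U$. If $\dim U<n-m$, then for almost every $A$ the rows of $A$, a basis of $U$ and the vector $x$ are linearly independent.

(d) Fix $p$ and $A$. If $\dim U<m$, the condition confines $u$ to a proper affine subspace of $R^m$. □

**Theorem 3.** Let $K$ be a proper cone and $1\le m<n$. For almost every regular program over $K$, the solution is unique, $D=D(\bar p)$ exists at $\bar p=\bar x-\bar v$, and the following hold.

(i) Problem (3) is solvable if and only if $\dim F(\bar p)+\dim G(\bar p)=n$.

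(ii) The limit $\kappa=\lim_{\alpha\to\infty}\alpha E(\alpha)$ exists and is finite. It is positive if and only if $D$ has an eigenvalue strictly between $0$ and $1$.

*Proof.* Take regular data as in Lemma 4. By (a), each solution is isolated. The solution set is convex, so the solution is unique.

Solutions for nearby data exist and are bounded, so they converge to this solution as the data converge. Differentiability of $\Psi_A$ and nonsingularity of $\Psi_A'$ then show that a change $\delta$ in $(b,c)$ changes $(p,u)$ by

$$(\Psi_A')^{-1}\delta+o(\|\delta\|). \tag{12}$$

Put $h=\bar u+A\bar v$, and define $(\pi_1,\mu_1)$ and $(\pi_2,\mu_2)$ by

$$AD\pi_1=0,\qquad A^T\mu_1+(I-D)\pi_1=\bar x, \tag{13}$$

$$AD\pi_2=h,\qquad A^T\mu_2+(I-D)\pi_2=0. \tag{14}$$

Write $\theta=1/\alpha>0$, and let $x(\theta),u(\theta),v(\theta)$ be the components of $(z_\alpha,w_\alpha)$. Problem (5) splits into a primal and a dual part. Their first-order conditions characterize these components as follows:

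- $x(\theta)$ solves (1) with $c$ replaced by $c-\theta x(\theta)$;
- $u(\theta)$ solves (2) with $b$ replaced by $b+\theta(u(\theta)+Av(\theta))$.

(i) Suppose that (3) is solvable. For small $\theta$ we have $E(1/\theta)=0$, so $x(\theta)=\bar x$ and $u(\theta)=\bar u$.

The program with cost $c-\theta\bar x$ has a dual slack complementary to $\bar x$, and this slack lies in $G$. Subtracting $\bar v$ from it gives $\bar x\in\operatorname{range}A^T+\operatorname{span}G$. Likewise the program with right side $b+\theta h$ has a primal solution in $F$, and so $h\in A(\operatorname{span}F)$. By (c) and (d), $\dim G\ge n-m$ and $\dim F\ge m$. With (11) this gives $\dim F+\dim G=n$.

Conversely, let $\dim F+\dim G=n$. By (11), $D$ and $I-D$ are the projections onto the spans of $F$ and $G$. By (b), for small $\theta$,

$$\bar v+\theta(I-D)\pi_1\in G,\qquad \bar x+\theta D\pi_2\in F .$$

By (13), the first vector is a dual slack certifying that $\bar x$ is optimal for the cost $c-\theta\bar x$. By (14), the second certifies that $\bar u$ is optimal for the right side $b+\theta h$. Hence $x(\theta)=\bar x$ and $u(\theta)=\bar u$, and so $E(1/\theta)=0$.

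(ii) By Lemma 1(ii) and (12),

$$x(\theta)=\bar x-\theta D\pi_1+o(\theta),\qquad u(\theta)=\bar u+\theta\mu_2+o(\theta).$$

Let $s(\theta)=\frac12\|x(\theta),u(\theta),v(\theta)\|^2$ and $s(0)=\frac12\|\bar z,\bar w\|^2$. Then

$$s(0)-s(\theta)=\theta\,(\bar x^TD\pi_1-h^T\mu_2)+o(\theta).$$

By (13) and (14), the coefficient of $\theta$ equals $2\kappa$, where

$$\kappa:=\tfrac12\pi_1^TD(I-D)\pi_1+\tfrac12\pi_2^TD(I-D)\pi_2 .$$

The concave function $\psi(\theta)=\min_{\mathcal F}\{q^Tz+\frac\theta2\|z,w\|^2\}$ has $\psi(0+)=0$ and $\psi'(\theta)=s(\theta)$. Therefore

$$E(1/\theta)=s(0)-\frac{\psi(\theta)}{\theta}=\frac1\theta\int_0^\theta(s(0)-s(t))\,dt=\kappa\theta+o(\theta).$$

If all eigenvalues of $D$ are $0$ or $1$, then $\kappa=0$. Conversely, if $\kappa=0$, then $\pi_1$ and $\pi_2$ lie in $\ker D+\ker(I-D)$. Equations (13) and (14) then give

$$\bar x\in\operatorname{range}A^T+\ker D,\qquad h\in A\ker(I-D).$$

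By (c) and (d), the dimensions of the two kernels add up to $n$. So all eigenvalues of $D$ are $0$ or $1$. □

**Corollary 2.** Let $K$ be $S^N_+$ with $N\ge2$, or the second-order cone in $R^n$ with $n\ge3$. For almost every regular program over $K$, problem (3) has no solution and $E(\alpha)\sim\kappa/\alpha$ with $0<\kappa<\infty$.

*Proof.* By Lemma 4(a), $\bar x$ and $\bar v$ are nonzero.

For $S^N_+$, the matrix $\bar p$ then has eigenvalues $\lambda_+>0>\lambda_-$. Projection commutes with conjugation by rotations in the plane of the two eigenvectors. Differentiating this relation shows that $D$ has the eigenvalue $\lambda_+/(\lambda_+-\lambda_-)\in(0,1)$.

For the second-order cone, let $x'$ and $v'$ be the components of $\bar x$ and $\bar v$ orthogonal to the axis. They are nonzero and point in opposite directions. Rotations about the axis give, in the same way, the eigenvalue $\|x'\|/(\|x'\|+\|v'\|)\in(0,1)$.

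Apply Theorem 3(ii). □

**Corollary 3.** Problem (3) is solvable for almost every regular program over $K$, for each $m$, if and only if $\dim F(p)+\dim G(p)=n$ for almost every $p\in R^n$.

*Proof.* Sufficiency follows from Theorem 3, because the map in the proof of Lemma 4 sends null sets to null sets.

For necessity, suppose that $\dim F+\dim G<n$ on a set of positive measure, on which we may assume that $D$ exists. There $x$ and $v$ are nonzero. So for some $m$ with $1\le m<n$, a subset of positive measure has $\dim\ker(I-D)=m$.

For $p$ in this subset, $\Psi_A'$ is nonsingular when the rows of $A$ span $\ker(I-D)$. It is therefore nonsingular for almost every $A$. By the area formula, the data having a solution with such a $p$ form a set of positive measure.

For each $A$ of rank $m$, these data lie in the convex set $AK\times(\operatorname{range}A^T-K^*)$, whose interior consists of regular data. So almost all of them are regular, and Theorem 3(i) applies. □

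The condition of Corollary 3 is strictly weaker than polyhedrality. Let $K\subset R^3$ be generated by $(1,0,0)$ and the vectors $(1,1/j,1/j^2)$, $j\ge1$. Both $K$ and $K^*$ have countably many extreme rays. For $p$ outside countably many planes, either one of $x,v$ is zero or one of them lies in the relative interior of a two-dimensional face. The condition therefore holds. For this cone the programs of Theorem 1 form a null set, so that theorem is not a consequence of the generic one.

## 4. Computational implications

Projections are nonexpansive, so $\nabla f$ has the Lipschitz constant $L=1+(\|M\|+\|q\|)^2$ found in [11]. The algorithm proposed there is

$$y_{i+1}=y_i-\gamma\nabla f(y_i),\qquad y_i=(r_i,\alpha_i),\qquad 0<\gamma<2/L, \tag{15}$$

from an arbitrary $y_0$. For linear programs, the error $\varepsilon_i=f(y_i)-\inf f$ is bounded in [11] by $O(1/i)$. That bound uses the distance to a minimizer, which we no longer have. The next lemma replaces it, by means of two standard inequalities for the gradient method.

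**Lemma 5.** Let the program be regular, let $\nu>0$, and put $\lambda=\nu/(\nu+2)$.

(i) If $E(\alpha)=O(\alpha^{-\nu})$, then $\varepsilon_i=O(i^{-\lambda})$.

(ii) If $E(\alpha)\asymp\alpha^{-\nu}$, then $\varepsilon_i\asymp i^{-\lambda}$.

(iii) If $\varepsilon_i=o(i^{-\lambda})$, then $E(\alpha)=o(\alpha^{-\nu})$.

*Proof.* The descent inequality

$$\varepsilon_j-\varepsilon_{j+1}\ge\left(\frac1\gamma-\frac L2\right)\|y_{j+1}-y_j\|^2$$

shows that $\varepsilon_j$ is nonincreasing and that

$$\sum_{j\ge i}\|y_{j+1}-y_j\|^2\le C\varepsilon_i. \tag{16}$$

By convexity, for every $y$,

$$\|y_{j+1}-y\|^2\le\|y_j-y\|^2-2\gamma(f(y_j)-f(y))+\|y_{j+1}-y_j\|^2 .$$

Sum this over $j<i$ with $y=(r(\alpha),\alpha)$, and use (16) and Lemma 1(i). For large $\alpha$ we obtain

$$\varepsilon_i\le E(\alpha)+C\alpha^2/i .$$

The choice $\alpha=i^{1/(\nu+2)}$ proves (i).

By (16) and the Cauchy–Schwarz inequality, $\|y_j-y_i\|\le C\sqrt{i\varepsilon_i}$ for $i\le j\le2i$. Sum over dyadic blocks and note that $(1-\lambda)/2=1/(\nu+2)$. It follows that

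$$\varepsilon_i=O(i^{-\lambda})\quad\text{implies}\quad|\alpha_i|=O(i^{1/(\nu+2)}),$$

and the same holds with $o$ in place of $O$. Also $\varepsilon_i\ge E(\alpha_i)$, and $E$ is nonincreasing. Together with (i), this proves (ii).

For (iii), take $i=\lceil\alpha^{\nu+2}\rceil$. For large $\alpha$ we have $\alpha_i\le\alpha$, and so $E(\alpha)\le\varepsilon_i=o(\alpha^{-\nu})$. □

Combining Lemma 5 with Theorems 1, 2 and 3 and Corollary 2 gives the following.

**Theorem 4.** The following hold for every starting point and every step size allowed in (15).

(i) For every nonpolyhedral proper cone $K$, some regular program over $K$ or $K^*$ has $\limsup i^{1/3}\varepsilon_i>0$.

(ii) For every proper cone, almost every regular program has $\varepsilon_i=O(i^{-1/3})$. For the cones of Corollary 2, almost every regular program has $\varepsilon_i\asymp i^{-1/3}$.

(iii) For $K=S^N_+$ with $N\ge2$, every regular program has $\varepsilon_i=O(i^{-1/(2^N-1)})$, and some regular program attains this order.

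The case $N=2$ of (iii) shows that the exponent in (i) is best possible. Thus the $O(1/i)$ bound of [11] cannot be extended to any nonpolyhedral cone together with its dual, and neither can any bound of order $o(i^{-1/3})$.

The rates in Theorem 4 concern algorithm (15). The unsolvability results apply to every method of minimizing $f$: by Lemma 1(iii), when (3) has no solution, no point $(r,\alpha)$ yields an exact solution through (4). These results do not exclude other parameter-free reformulations, for instance ones built on Ramana's extended dual [14]. It is an open question how few variables such a reformulation needs for the least-norm solution of a semidefinite program.
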